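# Two Row Lifting Via Lattice-Free Copies

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dey and Wolsey determined when the intersection cut of a maximal lattice-free convex set $P\subseteq\mathbb R^2$, taken at a point $f$ in its interior, has a unique minimal lifting to the integer variables. For splits and for triangles of types 1 and 2, the trivial fill-in function is the only minimal lifting, and it yields an extreme inequality. For triangles of type 3, and for quadrilaterals whose cut is extreme for the continuous problem, it is not minimal and the minimal lifting is not unique. We give a short proof of this theorem that does not use the lifting region.

We first show that the minimal lifting is unique exactly when every lattice-free, positively homothetic copy of $P$ lies in an integer translate of $P$. This condition does not involve $f$. We verify it by rounding, and we refute it by shrinking $P$ towards a vertex and sliding it along a side. In the non-unique cases above we obtain two distinct extreme inequalities. We also give a short proof of Dey and Wolsey's sufficient condition for an explicit lifting of a type 3 triangle to be extreme.

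## 1 Introduction

The Gomory mixed integer cut can be built in two steps: find the best coefficients for the continuous variables of a tableau row, and then lift the integer variables. With one row, the second step has a single best outcome. With two rows it may have several, and Dey and Wolsey [14] determined when this happens. Our aim is to give a simpler proof of their theorem.

By the work of Andersen et al. [1], Borozan and Cornuéjols [11] and Cornuéjols and Margot [13], the first step leads to intersection cuts (Balas [4]). Their coefficients are given by the gauge $\pi$ of $P-f$, where $P$ is a maximal lattice-free convex set with the fractional solution $f$ in its interior. Such a set is a split, a triangle of one of three types (see Section 2), or a quadrilateral. The natural candidate for the second step is the trivial fill-in function $\phi^0(u)=\min_{z\in\mathbb Z^2}\pi(u+z)$, which goes back to Gomory and Johnson [15] and Balas and Jeroslow [5]. The theorem of Dey and Wolsey has two parts.

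1. If $P$ is a split or a triangle of type 1 or 2, then $\phi^0$ is the only minimal lifting of $\pi$. It gives an extreme inequality, and no other lifting does [14, Example 21, Theorems 28 and 30].
2. If $P$ is a triangle of type 3, or a quadrilateral for which $\pi$ is extreme, then $\phi^0$ is not minimal [14, Propositions 33, 43 and 55, Corollary 56], and the minimal lifting is not unique.

The proof in [14] attaches to $P$ and $f$ a union of parallelograms, now called the lifting region, and decides whether its integer translates cover the plane. This takes a dissection for each of types 1 and 2, and separate area computations for type 3 and for quadrilaterals.

Most later work develops the same approach. Basu et al. [7] proved that covering is equivalent to uniqueness. Basu, Cornuéjols and Köppe [8], for simplicial polytopes, and Averkov and Basu [2], for all maximal lattice-free polytopes, showed that the volume of the region modulo the lattice is affine in $f$. Uniqueness therefore does not depend on $f$, and can be decided by finding this volume with $f$ at the vertices of $P$. Basu and Paat [10] obtained the independence from $f$ by invariance of domain. Basu, Dey and Paat [9] studied the non-unique case further.

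We work with homothetic copies of $P$ instead. The number $\phi^0(u)$ is the largest $t$ for which $t(P-f)-u$ is lattice-free, and $1-\phi^0(-f-u)$ is the threshold up to which the same copy fits in an integer translate of $P$. The classical symmetry condition for minimality [15, 16] says that these two numbers agree. It therefore says that every lattice-free copy of $P$ fits in an integer translate of $P$. In this form $f$ has disappeared, so we need no invariance theorem, and there is no region to construct, dissect or measure. One rounding argument handles types 1 and 2 together. One sliding argument, without coordinates, handles type 3 and quadrilaterals together.

The closest earlier idea we know is that of Conforti, Cornuéjols and Zambelli [12]. They lift a variable by means of a lattice-free cone in one more dimension, whose sections are copies of $P$, and use it to prove uniqueness in several cases. Lattice-free copies of a simplex are also studied, for other purposes, by Bárány, Howe and Scarf [6]. We have not found the containment criterion or the sliding argument in the literature.

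Section 2 fixes the notation, and Section 3 proves the criterion. Part 1 of the theorem is proved in Section 4, and part 2 in Sections 5.1 and 5.2. From the geometry of numbers we use only Lovász's classification and Pick's formula. A theorem of [13] is quoted only to translate the hypothesis on quadrilaterals, as it is in [14]. Section 5.3, which the main theorem does not need, reproves the sufficient condition for extremality in [14, Theorem 52]. We do not revisit the results of [14] on fill-in from arbitrary subgroups.

## 2 Preliminaries

### 2.1 Mixed integer infinite-group problem

Let $I^2=\mathbb R^2/\mathbb Z^2$. We regard functions on $I^2$ as periodic functions on $\mathbb R^2$, and write $u\equiv v$ if $u-v\in\mathbb Z^2$. Fix $f\in\mathbb R^2\setminus\mathbb Z^2$ and put $r=-f$.

**Definition 1 ([15, 16])** A *solution* is a pair of finitely supported functions $x:I^2\to\mathbb Z_+$ and $y:\mathbb R^2\to\mathbb R_+$ with $\sum_u u\,x(u)+\sum_w w\,y(w)\equiv r$. Let $\phi:I^2\to\mathbb R_+$ satisfy $\phi(0)=0$, and let $\pi:\mathbb R^2\to\mathbb R_+$ be positively homogeneous. The pair $(\phi,\pi)$ is *valid* if every solution satisfies
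$$\sum_u\phi(u)x(u)+\sum_w\pi(w)y(w)\ge 1. \tag{1}$$
In this case $\phi$ is a *lifting* of $\pi$. A valid pair is *minimal* if no other valid pair is pointwise at most it, and *extreme* if it is not the midpoint of two distinct valid pairs. We then also call the lifting $\phi$ minimal or extreme. Applied to $\pi$ alone, these words refer to the *continuous problem*, in which $x=0$.

An extreme pair is minimal. Indeed, if $(\phi',\pi')\le(\phi,\pi)$ is valid, then so is $2(\phi,\pi)-(\phi',\pi')$, and $(\phi,\pi)$ is the midpoint of the two.

### 2.2 Maximal lattice-free sets and the continuous problem

A convex set is *lattice-free* if its interior contains no integer point. The interior of a side always means its relative interior.

**Theorem 2 ([17])** *A maximal lattice-free convex set in $\mathbb R^2$ with non-empty interior is one of the following:*

1. *a split $\{x: c\le g\cdot x\le c+1\}$, where $c\in\mathbb Z$ and $g\in\mathbb Z^2$ has coprime entries;*
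2. *a triangle with at least one integer point in the interior of each side;*
3. *a quadrilateral with exactly one integer point in the interior of each side.*

Such a triangle is of *type 2* if some side has two or more integer points in its interior. Otherwise it is of *type 1* if all its vertices are integral, and of *type 3* if not.

From now on, $P$ is a set as in Theorem 2 with $f$ in its interior. Write $P-f=\{w:\ell_i(w)\le1\text{ for all }i\}$, with one linear function $\ell_i$ for each side, and let
$$\pi(w)=\max_i\ell_i(w).$$
The function $\pi$ is nonnegative and sublinear. If $P$ is bounded, then $\pi$ vanishes only at $0$. In that case we list the vertices cyclically as $a^1,a^2,\dots$ and put $d^i=a^i-f$.

We will use the following fact.

> (T) Three integer points in the interiors of three different sides of $P$ span a triangle of area $1/2$, and hence form an affine basis of $\mathbb Z^2$.

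Indeed, each inequality defining $P$ is tight at no more than one of the three points. All other points of their convex hull are therefore interior to $P$. So the three points are not collinear, their triangle contains no further integer point, and Pick's formula applies.

The next lemma is known [11, 13]. We include the usual argument by tight solutions.

**Lemma 3** *The function $\pi$ is valid and minimal. If $P$ is a split or a triangle, then $\pi$ is extreme.*

**Proof.** Validity follows from sublinearity, since $\pi(z-f)\ge1$ for $z\in\mathbb Z^2$. Given $w$, choose a side $F$ whose function $\ell_i$ attains $\pi(w)$, and an integer point $b$ in the interior of $F$. For small $\varepsilon>0$, the vector $w'=b-f-\varepsilon w$ lies in the cone spanned by $F-f$, where $\pi=\ell_i$. Hence
$$\varepsilon w+w'\equiv r,\qquad \varepsilon\pi(w)+\pi(w')=1. \tag{2}$$
Any valid $\pi'\le\pi$ must therefore agree with $\pi$ at $w$. This proves minimality.

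Now let $\pi=\frac12(\pi_1+\pi_2)$ with $\pi_1,\pi_2$ valid. It suffices to show that $\pi_j\ge\pi$ for $j=1,2$.

If $P$ is a split, then $\pi$, and hence $\pi_j$, vanishes on vectors parallel to its sides. If $\pi(w)=1$, adding such a vector to $f+w$ gives an integer point, so $\pi_j(w)\ge1$.

If $P$ is a triangle, an integer point on the side $a^ia^{i+1}$ gives a solution supported on $d^i,d^{i+1}$. This solution is tight for $\pi$, and hence for $\pi_j$. So the affine function with values $\pi_j(d^i)$ at the vertices $a^i$ equals $1$ at three non-collinear points. Thus $\pi_j(d^i)=1$ for all $i$. In (2), write $w'$ as a nonnegative combination of the two vectors $d^i$ belonging to $F$. The weights add up to $\pi(w')$, so validity gives $\varepsilon\pi_j(w)+\pi(w')\ge1$. That is, $\pi_j(w)\ge\pi(w)$. $\square$

## 3 The trivial fill-in function

Let
$$\phi^0(u)=\min\{\pi(w):w\equiv u\}.$$
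The minimum is attained. For bounded $P$ the sublevel sets of $\pi$ are compact, and for a split the same reasoning applies to the single variable $g\cdot w$. The function $\phi^0$ is subadditive and satisfies $0\le\phi^0\le\pi$, so it is continuous. Also $\phi^0(r)=1$, since $P$ has integer points on its boundary and none in its interior.

Any subadditive $\phi:I^2\to\mathbb R_+$ with $\phi\le\pi$ and $\phi(r)\ge1$ is a lifting, because the left side of (1) is then at least $\phi(r)$. In particular, $\phi^0$ is a lifting.

### 3.1 Symmetry and lattice-free copies

By subadditivity, $\phi^0(u)+\phi^0(r-u)\ge1$. We call $\phi^0$ *symmetric* if equality holds for all $u$.

**Definition 4** A *copy* of $P$ is a set $tP+v$ with $t>0$ and $v\in\mathbb R^2$. The set $P$ has the *containment property* if every lattice-free copy of $P$ is contained in $P+z$ for some $z\in\mathbb Z^2$.

**Proposition 5** *The function $\phi^0$ is symmetric if and only if $P$ has the containment property.*

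**Proof.** The copies of $P$ are the sets $K=t(P-f)-u$ with $t>0$ and $u\in\mathbb R^2$. A point $z$ is interior to $K$ exactly when $\pi(u+z)<t$. Hence
$$K\text{ is lattice-free}\iff t\le\phi^0(u).$$
The inclusion $K\subseteq P-z$ can be written as $(z+r-u)+t(P-f)\subseteq P-f$. Each $\ell_i$ has maximum $1$ on $P-f$, so this holds exactly when $\pi(z+r-u)+t\le1$. Hence
$$K\text{ lies in an integer translate of }P\iff t\le1-\phi^0(r-u).$$
The containment property thus says that $\phi^0(u)+\phi^0(r-u)\le1$ whenever $\phi^0(u)>0$. One of the two terms is always positive, so exchanging $u$ and $r-u$ removes the restriction. $\square$

### 3.2 Symmetry and uniqueness

That symmetry is equivalent to uniqueness follows from [7]; see also [2, Proposition 1.2]. We give a direct proof. As in [14], the *exact lifting coefficient* of $u$ is
$$V(u)=\sup_{n\in\mathbb Z,\ n\ge1}\frac{1-\phi^0(r-nu)}{n}. \tag{3}$$
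It is nonnegative, since $\phi^0$ is bounded. It is the least value of $\phi(u)$ for which (1) holds on all solutions with $x$ supported on $\{u\}$. In particular, every lifting satisfies
$$\phi(u)\ge V(u)\ge1-\phi^0(r-u). \tag{4}$$

The first lemma is ordinary sequential lifting, continued transfinitely.

**Lemma 6** *For each $u\not\equiv0$ there is a minimal lifting $\phi$ with $\phi(u)=V(u)$, which is extreme if $\pi$ is extreme.*

**Proof.** Well-order $I^2$ with $0$ first and $u$ second. Define $\phi(p)$ recursively as the least nonnegative number for which (1) holds whenever $x$ is supported on $p$ and its predecessors. The admissible numbers form a closed set. It contains $1$, because supports are finite and so the solutions with $x(p)=0$ already satisfy (1). Thus $\phi$ is well defined and is a lifting, with $\phi(0)=0$ and $\phi(u)=V(u)$.

Any other lifting exceeds $\phi$ at the first point where the two differ. So no other lifting lies below $\phi$, and $\phi$ is not the midpoint of two distinct liftings. Since $\pi$ is minimal, $(\phi,\pi)$ is minimal. Likewise, if $\pi$ is extreme, so is $(\phi,\pi)$. $\square$

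The first step of the next proof is the scaling argument of Gomory and Johnson [15].

**Lemma 7** *Suppose that $P$ is bounded and $\phi^0$ is not symmetric. Then there are $u,v\not\equiv0$ with $u+v\equiv r$, $V(u)<\phi^0(u)$ and $V(u)+V(v)<1$.*

**Proof.** Symmetry fails on a non-empty open set. Choose $u$ in it with $2u\not\equiv r$, and put $v=r-u$ and $s=\phi^0(u)+\phi^0(v)>1$. Then $2v\not\equiv r$ as well. Neither $u$ nor $v$ is integral, since $\phi^0(r)=1$. As $P$ is bounded, $\phi^0$ is positive at non-integral points.

For $n\ge1$, subadditivity gives
$$s\le n\phi^0(u)+\phi^0(r-nu)\le n\phi^0(u)+s\,\phi^0(r-nu).$$
Hence $V(u)\le\phi^0(u)/s<\phi^0(u)$. Likewise $V(v)<\phi^0(v)$.

If $V(u)$ and $V(v)$ are both below $1/2$, we are done. Otherwise, say $V(u)\ge1/2$. In (3), the term $n=2$ is below $1/2$ because $2u\not\equiv r$, and the later terms are at most $1/3$. So the supremum is attained at $n=1$, and $V(u)=1-\phi^0(v)<1-V(v)$. $\square$

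**Theorem 8** *Let $P$ be a maximal lattice-free convex set with $f$ in its interior.*

1. *If $P$ has the containment property, then $\phi^0$ is the unique minimal lifting of $\pi$. If $\pi$ is also extreme, then $\phi^0$ is the unique extreme lifting.*
2. *If $P$ is bounded and lacks the containment property, then $\phi^0$ is not minimal, and $\pi$ has at least two minimal liftings. If $\pi$ is also extreme, then it has at least two extreme liftings.*

**Proof.** 1. By Proposition 5 and (4), every lifting is at least $\phi^0$. Since $\pi$ is minimal, $\phi^0$ is the unique minimal lifting, and no other lifting can be extreme. Suppose that $\pi$ is extreme and $(\phi^0,\pi)$ is the midpoint of valid pairs $(\phi_1,\pi_1)$ and $(\phi_2,\pi_2)$. Then $\pi_1=\pi_2=\pi$. Hence $\phi_1,\phi_2\ge\phi^0$, which forces $\phi_1=\phi_2=\phi^0$.

2. By Proposition 5 we may take $u,v$ as in Lemma 7. Lower $\phi^0$ to $V(u)$ at the single point $u\in I^2$. For a solution with $x(u)=n$, the left side of (1) is still at least $nV(u)+\phi^0(r-nu)\ge1$. So $\phi^0$ is not minimal. The liftings that Lemma 6 gives for $u$ and for $v$ are distinct, because every lifting satisfies $\phi(u)+\phi(v)\ge1>V(u)+V(v)$. $\square$

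**Remark 9** Neither this section nor the proof that $\pi$ is minimal uses the dimension. Theorem 8 therefore holds for every maximal lattice-free polytope in $\mathbb R^m$, since such a polytope has an integer point in the relative interior of each facet [17]. The containment property does not mention $f$, so the invariance theorem of [8, 2] for polytopes follows at once.

## 4 Unique lifting functions

We now verify the containment property for the sets in part 1 of the theorem. The property is preserved by affine bijections that map $\mathbb Z^2$ onto itself, so we may use any affine basis of $\mathbb Z^2$ as coordinates.

**Proposition 10** *Splits and triangles of types 1 and 2 have the containment property.*

**Proof.** A copy of a split has the form $\{x:p\le g\cdot x\le q\}$. If it is lattice-free, then the open interval $(p,q)$ contains no integer. So $[p,q]$ lies between two consecutive integers, as required.

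Let $P$ be a triangle, and choose integer points $b^1,b^2,b^3$ in the interiors of its three sides. For type 2, let $b^1$ be on a side with several such points. We claim that the side through $b^1$ is parallel to $b^2b^3$. For type 1 this holds because the $b^i$ are the midpoints of the sides. For type 2, two choices of $b^1$ are at the same distance from the line $b^2b^3$, by (T). They are on the same side of that line, since it meets $P$ only in the segment $b^2b^3$. This proves the claim.

By (T) we may assume that $b^1=(0,0)$, $b^2=(0,1)$ and $b^3=(1,1)$. Then, for some fixed $\sigma$ and $\tau$, every copy of $P$ has the form
$$K=\{x:\ x_2\ge c,\quad p+\sigma(x_2-1)\le x_1\le q+\tau(x_2-1)\},$$
and $P$ itself has $c=p=0$ and $q=1$. Translate $K$ by integer vectors, first vertically and then horizontally, so that $0\le c<1$ and $0\le p<1$. If $q>1$, then $(1,1)$ is interior to $K$. So a lattice-free $K$ has $q\le1$, and then $K\subseteq P$. $\square$

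Lemma 3, Theorem 8 and Proposition 10 give the first part of the theorem.

**Theorem 11** *If $P$ is a split or a triangle of type 1 or 2, with $f$ in its interior, then $(\phi^0,\pi)$ is extreme. No other lifting of $\pi$ is minimal or extreme.* $\square$

## 5 Non-unique lifting functions

In the remaining cases, $P$ is a polygon with exactly one integer point $b^i$ in the interior of each side $a^ia^{i+1}$. Indices are cyclic. Write
$$b^i=\delta_ia^i+(1-\delta_i)a^{i+1},\qquad \alpha_i=\delta_{i-1}+\delta_i-1.$$
Seen from $a^i$, the points $b^{i-1}$ and $b^i$ lie at fractions $\delta_{i-1}$ and $1-\delta_i$ of the way along their sides. The number $\alpha_i$ is the difference of these fractions.

**Lemma 12** *If such a polygon has the containment property, then $\alpha_i=0$ for all $i$.*

**Proof.** Suppose that the fractions differ at a vertex $a$. Name its neighbours $a',a''$ so that the integer points in the interiors of the two sides are
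$$b'=a+\lambda'(a'-a),\qquad b''=a+\lambda''(a''-a),\qquad \lambda'<\lambda''.$$
Choose $t$ with $\lambda'<t<\lambda''$, and shrink $P$ to $K=a+t(P-a)$. This copy lies in $P$, and it meets the boundary of $P$ only in the first fraction $t$ of the two sides at $a$. Its only integer points are therefore $b'$ and possibly $a$. Both lie on the line $L$ through $a$ and $a'$.

Slide $K$ along $L$ to $K'=K+\varepsilon(a-a')$. For small $\varepsilon>0$ no new integer point enters, and $b'$ stays in the interior of the side on $L$. So $K'$ is lattice-free, and $K'\subseteq P+z$ for some $z\in\mathbb Z^2$.

The integer point $b'$ cannot be interior to $P+z$, so it lies on a side of $P+z$. The line of that side supports $K'$ at $b'$. The side therefore has the same outer normal as $[a,a']$, and so it is $[a,a']+z$. It contains the side of $K'$ on $L$, and hence has $b'$ in its interior. Thus $b'-z$ is an integer point in the interior of $[a,a']$, which forces $z=0$. But $K'$ contains $a+\varepsilon(a-a')$, which is not in $P$. $\square$

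### 5.1 $P$ is a triangle of type 3

**Theorem 13** *If $P$ is a triangle of type 3 with $f$ in its interior, then $(\phi^0,\pi)$ is not minimal, and $\pi$ has at least two extreme liftings.*

**Proof.** If $\alpha_1=\alpha_2=\alpha_3=0$, then every $\delta_i$ equals $1/2$. Every vertex $a^i=b^{i-1}+b^i-b^{i+1}$ is then integral, and $P$ is of type 1. So some $\alpha_i$ is nonzero. Apply Lemma 12, Theorem 8 and Lemma 3. $\square$

### 5.2 $P$ is a quadrilateral

Let $\rho_i=|b^i-a^i|/|b^i-a^{i+1}|=(1-\delta_i)/\delta_i$, and consider the condition
$$(\rho_1,\rho_2,\rho_3,\rho_4)=(h,1/h,h,1/h)\quad\text{for some }h>0. \tag{5}$$
Cornuéjols and Margot [13] showed that $\pi$ is extreme if and only if (5) fails. This is quoted as Theorem 54 in [14], where $f$ is rational throughout. The quadrilaterals in part 2 of the theorem are thus those for which (5) fails.

**Theorem 14** *Let $P$ be a maximal lattice-free quadrilateral with $f$ in its interior, and suppose that (5) fails. Then $(\phi^0,\pi)$ is not minimal, and $\pi$ has at least two minimal liftings. These can be chosen extreme whenever $\pi$ is extreme.*

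**Proof.** The equation $\alpha_i=0$ is equivalent to $\rho_{i-1}\rho_i=1$. So (5) holds exactly when all $\alpha_i$ vanish. Apply Lemma 12 and Theorem 8. $\square$

This completes the proof of the theorem of Dey and Wolsey. The hypothesis that (5) fails cannot be dropped, as is known from the coproduct construction of [2]. Rounding shows this too.

**Proposition 15** *A maximal lattice-free quadrilateral that satisfies (5) has the containment property.*

**Proof.** Since $\alpha_i=0$, the vector $b^i-b^{i-1}$ is a positive multiple of $a^{i+1}-a^{i-1}$. So the $b^i$ form a parallelogram. By (T) we may take $b^1,\dots,b^4$ to be $(1,1),(0,1),(0,0),(1,0)$. The diagonals of a copy $K$ are then parallel to the axes. They cut $K$ into four right triangles, and the $i$th side of $K$ is the hypotenuse in the $i$th quadrant at their crossing point.

Translate $K$ by an integer vector so that the crossing point lies in $[0,1]^2$. Then $b^i$ lies in the $i$th closed quadrant. If $K$ is lattice-free, each $b^i$ is therefore on or beyond the line of the $i$th side of $K$. Hence $K\subseteq P$. $\square$

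### 5.3 An explicit extreme lifting for some triangles of type 3

The extreme liftings of Theorem 13 are not explicit. Dey and Wolsey give an explicit one under an additional hypothesis, and we now reprove that result. Let $P$ be of type 3, and put $m=(1-\delta_1+\delta_2)/2$. The integer points $b^1,b^2,b^3$ and $b^1+b^2-b^3$ have barycentric coordinates
$$\beta^1=(\delta_1,1-\delta_1,0),\quad \beta^2=(0,\delta_2,1-\delta_2),\quad \beta^3=(1-\delta_3,0,\delta_3),\quad \gamma=(\alpha_1,2m,-\alpha_3).$$

**Lemma 16** *The vertices can be numbered so that $\alpha_1,\alpha_2,\alpha_3>0$.*

**Proof.** Suppose that $\alpha_1>0$ and $\alpha_3\le0$. Then $b^1+b^2-b^3$ is interior to $P$ or to the side $a^1a^2$. This is impossible, since it is an integer point other than $b^1$. By cyclic symmetry, $\alpha_i>0$ implies $\alpha_{i-1}>0$ for every $i$. Some $\alpha_i$ is nonzero, as in the proof of Theorem 13, and reversing the order of the vertices changes its sign. $\square$

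We use such a numbering, as [14] does (see its Proposition 48). Put
$$\bar u=\alpha_1d^1+md^2,\qquad \bar v=md^2-\alpha_3d^3,\qquad \phi^{\bar v}(u)=\inf_{n\in\mathbb Z_+}\{nV(\bar v)+\phi^0(u-n\bar v)\}.$$
The proof below picks a representative of $u$ in an L-shaped region. This device is familiar from double-loop networks [18] and from reduced divisors on graphs [3].

**Theorem 17 ([14, Theorem 52])** *If $V(\bar v)=1-\pi(\bar u)$, then $(\phi^{\bar v},\pi)$ is extreme.*

**Proof.** The function $\phi^{\bar v}$ is subadditive and at most $\pi$, and $\phi^{\bar v}(r)\ge1$ by (3). So it is a lifting, and (4) gives $\phi^{\bar v}(\bar v)=V(\bar v)$. If $(\phi^{\bar v},\pi)$ is the midpoint of two valid pairs, then both have continuous part $\pi$ by Lemma 3, and both take the value $V(\bar v)$ at $\bar v$ by (4). It is therefore enough to show that every lifting $\phi$ with $\phi(\bar v)=V(\bar v)$ satisfies $\phi\ge\phi^{\bar v}$. Fix $u$ and $t<\phi^{\bar v}(u)$. We show that $\phi(u)\ge t$.

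For $\mu\in\mathbb R^3$, write $d(\mu)=\sum_i\mu_id^i$ and $S(\mu)=\sum_i\mu_i$. The map $(d,S)$ is a linear bijection of $\mathbb R^3$, and $\pi(d(\mu))\le S(\mu)$ when $\mu\ge0$. Let $\nu=(0,m,-\alpha_3)$. Then $d(\nu)=\bar v$, and the hypothesis gives $V(\bar v)=1-\alpha_1-m=S(\nu)$. The vectors
$$\beta^1-\beta^2=(\delta_1,-\alpha_2,\delta_2-1),\quad \beta^2-\beta^3=(\delta_3-1,\delta_2,-\alpha_3),\quad \beta^1-\beta^3=(\alpha_1,1-\delta_1,-\delta_3)$$
have $S=0$, an integral image under $d$, and a negative third entry.

Consider the vectors $\mu$ with $d(\mu)\equiv u$, $S(\mu)=t$ and $\mu_1,\mu_2\ge0$. Such vectors exist, since we can add multiples of $\beta^1-\beta^3$. They lie in a translate of a lattice, so we can choose one that minimizes $\mu_1+\mu_2$. Subtracting any of the three vectors above lowers this sum, so it must make $\mu_1$ or $\mu_2$ negative. Hence
$$\mu_1<\delta_1,\qquad \mu_2<\delta_2<2m,\qquad\text{and}\qquad \mu_1<\alpha_1\ \text{ or }\ \mu_2<1-\delta_1.$$
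Neither $\mu\ge0$ nor $\mu\ge\nu$ holds, since either would give $\phi^{\bar v}(u)\le t$. Hence
$$\mu_3<0,\qquad\text{and}\qquad \mu_2<m\ \text{ or }\ \mu_3<-\alpha_3.$$

If $\mu_2<1-\delta_1$, then $\mu\le\beta^1$. Otherwise $\mu_1<\alpha_1$, and then $\mu+\nu\le\gamma$ if $\mu_2<m$, while $\mu\le\gamma$ if $\mu_3<-\alpha_3$. In every case $\eta=\beta-\mu-n\nu\ge0$ for some $\beta\in\{\beta^1,\gamma\}$ and $n\in\{0,1\}$. Since $u+n\bar v+d(\eta)\equiv r$, validity gives
$$1\le\phi(u)+nV(\bar v)+S(\eta)=\phi(u)+1-t.\qquad\square$$

## 6 Conclusion

Whether the minimal lifting is unique depends only on the lattice-free copies of $P$. In the plane, these all fit in integer translates of $P$ exactly when $P$ is a split, a triangle of type 1 or 2, or a quadrilateral satisfying (5). In every other case, shrinking towards a vertex and sliding along a side produces a copy that does not fit.

The criterion holds for maximal lattice-free polytopes in any dimension, but we have applied it only in the plane. It would be interesting to know how much of the higher-dimensional results of [8, 2] can be recovered by sliding copies along facets.

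## References

[1] K. Andersen, Q. Louveaux, R. Weismantel, and L. A. Wolsey, *Inequalities from two rows of a simplex tableau*, Proceedings of IPCO 2007, Lecture Notes in Computer Science 4513, Springer, 2007, pp. 1–15.

[2] G. Averkov and A. Basu, *Lifting properties of maximal lattice-free polyhedra*, Math. Programming **154** (2015), 81–111. arXiv:1404.7421.

[3] M. Baker and S. Norine, *Riemann–Roch and Abel–Jacobi theory on a finite graph*, Adv. Math. **215** (2007), 766–788.

[4] E. Balas, *Intersection cuts – a new type of cutting planes for integer programming*, Oper. Res. **19** (1971), 19–39.

[5] E. Balas and R. Jeroslow, *Strengthening cuts for mixed integer programs*, European J. Oper. Res. **4** (1980), 224–234.

[6] I. Bárány, R. Howe, and H. E. Scarf, *The complex of maximal lattice free simplices*, Math. Programming **66** (1994), 273–281.

[7] A. Basu, M. Campêlo, M. Conforti, G. Cornuéjols, and G. Zambelli, *Unique lifting of integer variables in minimal inequalities*, Math. Programming **141** (2013), 561–576. arXiv:1701.06628.

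[8] A. Basu, G. Cornuéjols, and M. Köppe, *Unique minimal liftings for simplicial polytopes*, Math. Oper. Res. **37** (2012), 346–355. arXiv:1103.4112.

[9] A. Basu, S. S. Dey, and J. Paat, *Non-unique lifting of integer variables in minimal inequalities*, arXiv:1605.06686.

[10] A. Basu and J. Paat, *Operations that preserve the covering property of the lifting region*, SIAM J. Optim. **25** (2015), 2313–2333. arXiv:1410.1571.

[11] V. Borozan and G. Cornuéjols, *Minimal valid inequalities for integer constraints*, Math. Oper. Res. **34** (2009), 538–546.

[12] M. Conforti, G. Cornuéjols, and G. Zambelli, *A geometric perspective on lifting*, Oper. Res. **59** (2011), 569–577.

[13] G. Cornuéjols and F. Margot, *On the facets of mixed integer programs with two integer variables and two constraints*, Math. Programming **120** (2009), 429–456.

[14] S. S. Dey and L. A. Wolsey, *Two row mixed integer cuts via lifting*, Math. Programming **124** (2010), 143–174. Statement numbers refer to the preprint of June 22, 2008.

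[15] R. E. Gomory and E. L. Johnson, *Some continuous functions related to corner polyhedra, I and II*, Math. Programming **3** (1972), 23–85 and 359–389.

[16] E. L. Johnson, *On the group problem for mixed integer programming*, Math. Programming Study **2** (1974), 137–179.

[17] L. Lovász, *Geometry of numbers and integer programming*, Mathematical Programming: Recent Developments and Applications (M. Iri and K. Tanabe, eds.), Kluwer, 1989, pp. 177–201.

[18] C. K. Wong and D. Coppersmith, *A combinatorial problem related to multimodule memory organizations*, J. ACM **21** (1974), 392–402.
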